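# The Memory Cost of Trajectory Safety in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a constrained MDP with *trajectory constraints*, the expected remaining costs must be non-positive after every history, and optimal policies have to remember the past. We ask how much they have to remember. With $m$ constraints and error $\epsilon$ in safety and reward, the known policy uses order $\epsilon^{-m}$ memory states. We show that the optimal exponent of $1/\epsilon$ is $(m-1)/2$ if the memory may be updated at random. If updates are deterministic, it is $m/2$ for every $m\ge4$. Both lower bounds hold with five states, two actions, and a logarithmic horizon. The deterministic upper bound holds for every constant $m$ and is attained in polynomial time. It rests on a new exchange lemma for Minkowski sums of convex sets.

## 1 Introduction

Classical constrained MDPs (CMDPs) have optimal Markovian policies [Altman, 1999]. Bernasconi et al. [2026] strengthen the constraints by imposing them after every partial trajectory, and they show that Markovian policies are then suboptimal. Their algorithm carries a promise about the $m$ future costs, rounded to a grid with $O((H^2/\epsilon)^m)$ points, where $H$ is the horizon. So one memory state is too few, and $O((H^2/\epsilon)^m)$ are enough.

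In this paper, we ask *how many memory states trajectory safety really needs*. This number is the size of the smallest state augmentation that makes a Markovian policy good enough. It therefore limits every method that plans or learns on an augmented state space.

As an illustration, consider a vehicle with budgets for energy, time, and wear. To justify a costly detour, it commits to saving later. When the time to save comes, its position no longer shows what it owes. It could store each debt to precision $\epsilon$. We show that half as many digits always suffice, and that the vehicle can do better still if it may toss coins when deciding what to remember.

### 1.1 Original Contributions

For constant $m$, we prove the following bounds on the number of memory states of a policy that is $\epsilon$-safe and $\epsilon$-optimal.

| Updates | Always sufficient | Sometimes necessary |
|---|---|---|
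| Randomized | $O\big(\lvert\mathcal S\rvert H\,(H^2/\epsilon)^{(m-1)/2}\big)$ | $\tilde\Omega\big(\epsilon^{-(m-1)/2}\big)$ |
| Deterministic | $\tilde O\big(\lvert\mathcal S\rvert H\,(H^2/\epsilon)^{m/2}\big)$ | $\tilde\Omega\big(\epsilon^{-m/2}\big)$ for $m\ge4$ |

The hard instances have size polylogarithmic in $1/\epsilon$. Hence neither exponent can be lowered, even at the price of an arbitrary polynomial factor in the instance size. For $m\geq4$, randomizing the updates lowers the exponent by exactly $1/2$.

The main tool is geometric. Every bounded convex set in $\mathbb R^{m+1}$ has a net of $\tilde O(\eta^{-m/2})$ points with the following property: in a sum of two such sets, one of the two summands can always be moved onto its own net while the other compensates, with error $\eta$.

Our results have some limits. For deterministic updates and $m\le3$, we only place the exponent between $(m-1)/2$ and $m/2$. We do not claim that the dependence on $|\mathcal S|$ and $H$ is optimal, or that the randomized construction is efficient. Our policies may lose $\epsilon$ in reward, whereas that of Bernasconi et al. [2026] loses none. The lower bounds apply under either requirement.

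### 1.2 Related Works

The closest work is Bernasconi et al. [2026], whose model we use. Gan and Mandal [2026] study a discounted version with one cost, also through promised values. With one constraint, the model is planning with participation constraints, which Zhang et al. [2022] solve exactly. They follow a direction in value space until the constraint binds. Section 5 extends this idea to several constraints, and its case $m=1$ is implicit in their work. Promises and multipliers are both classical state variables in economics [Abreu et al., 1990, Marcet and Marimon, 2019].

Randomized updates are known to save memory in multi-objective verification [Chatterjee et al., 2017]. Chen et al. [2013] use the vertices of value sets as randomly updated memory states. Combining this with standard polytope approximation would give exponent $m/2$ for *randomized* updates. We improve on that exponent, and we also reach it with no randomization in the updates.

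**Relationship to Convex Approximation.** Bronshteyn and Ivanov [1975] approximate a convex body by the *convex hull* of few points. A deterministic memory cannot form convex combinations, so this does not suffice. The Shapley–Folkman lemma [Starr, 1969] removes the convex hull from all but $m+1$ summands, but these exceptions could multiply at every step. Our exchange lemma leaves just one. The idea of playing primal volumes against polar ones comes from polytope approximation [Arya et al., 2012].

## 2 Trajectory Safety With Finite Memory

### 2.1 Constrained MDPs

A CMDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, and an initial distribution $\beta$. At step $h\in[H]$, it has transitions $p_h(s'|s,a)$, rewards $r_h(s,a)\in[0,1]$, and costs $c_{h,i}(s,a)\in[-1,1]$ for $i\in[m]$. As in the examples of Bernasconi et al. [2026], the available actions may depend on the state. We collect reward and costs in a *loss vector* with coordinates $0,\dots,m$:
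$$\ell_h(s,a):=\big(-r_h(s,a),\,c_{h,1}(s,a),\dots,c_{h,m}(s,a)\big).$$

For an action distribution $g$ and vectors $w=(w_{a,s'})$, let
$$B_{h,s}(g,w):=\sum_a g_a\Big[\ell_h(s,a)+\sum_{s'}p_h(s'|s,a)\,w_{a,s'}\Big].$$
A policy $\pi$ maps each trajectory $\tau=(s_1,a_1,\dots,s_h)$ to an action distribution. Its remaining loss is $L^\pi_h(\tau):=B_{h,s_h}(\pi(\tau),w)$, where $w_{a,s'}=L^\pi_{h+1}(\tau,a,s')$ and $L^\pi_{H+1}=0$. Its reward is $V^\pi:=-\sum_s\beta(s)L^\pi_{1,0}(s)$.

**Definition 2.1 (Good Policy).** A policy is *$\epsilon$-safe* if $L^\pi_{h,i}(\tau)\le\epsilon$ for all $h$, $\tau$, and $i\in[m]$. It is *safe* if it is $0$-safe. It is *$\epsilon$-good* if it is $\epsilon$-safe and $V^\pi\ge\mathrm{OPT}-\epsilon$, where $\mathrm{OPT}$ is the largest reward of a safe policy.

We assume that a safe policy exists and that $\epsilon\in(0,1/2]$. Hidden constants depend only on $m$, and tildes hide logarithms of $|\mathcal S|$, $H$, and $1/\epsilon$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. Distances between loss vectors are in the sup norm.

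### 2.2 Controllers

**Definition 2.2 (Controller).** A *controller* has a finite set $Q$ of memory states, and its initial memory state may depend on $s_1$. At step $h$, it draws an action $a$ from a distribution that depends on $(h,s,q)$. After seeing the next state $s'$, it draws the next memory state from a distribution that depends on $(h,s,q,a,s')$. It has *deterministic updates* if its initial and subsequent memory states are chosen without randomization.

The clock and the current state are free, and actions may always be randomized. The policy of Bernasconi et al. [2026] is a controller with deterministic updates.

A controller induces a policy by averaging over the posterior of $q$ given $\tau$. After an action of probability zero, we skip the conditioning and just apply the update. Then $L^\pi_h(\tau)$ is the posterior average of the controller's expected losses from $(h,s_h,q)$. A controller is $\epsilon$-good if its induced policy is.

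## 3 Why Does the Type of Update Matter?

We informally describe two ways in which the past can matter.

The first is a *debt*. Suppose that the history obliges the policy to play a costly action with probability $x$. Playing it less often violates safety, and playing it more often wastes reward. Both losses are linear, so a deterministic memory must store $x$ to precision $\epsilon$. A randomized memory can instead draw one bit with bias $x$ and store that bit.

The second is a *price*. Suppose that the history determines $x\in[-1,1]$, and the policy must later guess the sign of $x+Z$ for a uniform $Z\in[-1,1]$, with stake $|x+Z|$. An error $d$ in $x$ causes a wrong guess with probability of order $d$, at a stake of order $d$. So precision $\sqrt\epsilon$ is needed, and coins do not help.

We will see that $m$ constraints can force a policy to remember $m-1$ prices, or else two debts and $m-4$ prices. These give the exponents $(m-1)/2$ and $2+(m-4)/2=m/2$.

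## 4 The Two Lower Bounds

**Prices Must Be Remembered.** The first bound applies to every controller, including those whose memory cannot be inferred from the trajectory.

**Theorem 4.1.** *For every $m\ge2$ and $\epsilon$, there is a CMDP with $m$ constraints, five states, two actions, and $H=O(\log(1/\epsilon))$ that has a safe policy, and in which every $\epsilon$-good controller has*
$$|Q|=\Omega\Big(\big(\epsilon\log^3(1/\epsilon)\big)^{-(m-1)/2}\Big).$$

**Deterministic Updates Must Also Remember Debts.** The second bound uses a gadget that carries two debts through a random transition with four constraints.

**Theorem 4.2.** *For every $m\ge4$ and $\epsilon$, there is a CMDP with the same parameters that has a safe policy, and in which every $\epsilon$-good controller with deterministic updates has*
$$|Q|=\Omega\Big(\big(\epsilon\log^3(1/\epsilon)\big)^{-m/2}\Big).$$

## 5 A Small Controller With Randomized Updates

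Our first controller remembers a *direction* in loss space. The direction needs to change only when a constraint binds. At that moment the remaining loss lies in a coordinate hyperplane, which saves one dimension.

### 5.1 Directions as Memory States

We use the exact value sets of Bernasconi et al. [2026]. Let $K_{H+1,s}:=\{0\}$ and
$$U_{h,s}:=\operatorname{co}\bigcup_a\Big(\ell_h(s,a)+\sum_{s'}p_h(s'|s,a)K_{h+1,s'}\Big),\qquad K_{h,s}:=\{u\in U_{h,s}: u_i\le0\ \ \forall i\in[m]\}.$$
These are polytopes in $[-H,H]^{m+1}$. By backward induction, $L_h^\pi(\tau)\in K_{h,s_h}$ for every safe $\pi$, so they are nonempty.

Call $\nu\in\mathbb R^{m+1}$ *generic* if $u\mapsto\nu\cdot u$ has a unique minimizer on every $U_{h,s}$ and every $K_{h,s}$. Denote these minimizers by $u_{h,s}(\nu)$ and $k_{h,s}(\nu)$. By the definition of $U_{h,s}$, some action $a=a_{h,s}(\nu)$ satisfies
$$u_{h,s}(\nu)=\ell_h(s,a)+\sum_{s'}p_h(s'|s,a)\,k_{h+1,s'}(\nu).\tag{1}$$
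Non-generic directions lie in finitely many hyperplanes. We can thus fix a generic $\nu^0$ so close to $(1,0,\dots,0)$ that each $k_{1,s}(\nu^0)$ minimizes coordinate $0$ over $K_{1,s}$.

**Lemma 5.1.** *There is a set $Q\ni\nu^0$ of $O(|\mathcal S|H(H^2/\epsilon)^{(m-1)/2})$ generic directions with the following property. For all $h$, $s$, and $\nu\in Q$, some distribution $\rho_{h,s,\nu}$ on $Q$ satisfies*
$$\Big\|\sum_{\nu'\in Q}\rho_{h,s,\nu}(\nu')\,u_{h,s}(\nu')-k_{h,s}(\nu)\Big\|_\infty\le\epsilon/H.$$

### 5.2 Implementing the Controller

> **Algorithm 1** Controller With Randomized Updates
> 1. Set $\nu\leftarrow\nu^0$.
> 2. For $h=1,\dots,H$: observe $s_h$, draw $\nu'\sim\rho_{h,s_h,\nu}$, play $a_{h,s_h}(\nu')$, and set $\nu\leftarrow\nu'$.

This fits Definition 2.2, since one can draw the action first and then draw $\nu'$ conditionally on it.

**Theorem 5.2.** *Algorithm 1 is an $\epsilon$-good controller with $O(|\mathcal S|H(H^2/\epsilon)^{(m-1)/2})$ memory states.*

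## 6 Efficiently Building a Small Controller With Deterministic Updates

Our second controller keeps promises, but it does not store them. We select a few promises, called *anchors*, and split every promise so that at most one successor receives a non-anchor. The non-anchor promises that descend from an anchor then lie on a single path. So the last anchor and the clock determine the current promise.

### 6.1 The Exchange Lemma

**Lemma 6.1 (Exchange).** *Let $\eta\in(0,1/2]$. To every nonempty compact convex set $A\subseteq[-1,1]^{m+1}$ one can assign a set $N(A)\subseteq A$ of $O(\eta^{-m/2}\log^2(1/\eta))$ points so that the following hold.*

*(i) Every point of $A$ is within $\eta$ of $\operatorname{co}N(A)$.*

*(ii) For any two such sets $A,A'$, weights $p,p'\in[0,1]$, and points $u\in A$, $u'\in A'$, there are $z\in A$ and $z'\in A'$ with*
$$pz+p'z'\le pu+p'u'+\eta\mathbf 1$$
*such that $z\in N(A)$ or $z'\in N(A')$.*

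The net $N(A)$ does not depend on the partner $A'$. It is in general far too small to approximate the boundary of $A$ pointwise, which can take order $\eta^{-m}$ points.

### 6.2 Anchors and Threads

We start from the dynamic program of Bernasconi et al. [2026], with the reward rounded as well. Let $1/\delta\geq2$ be an integer, and let $P_{H+1,s}:=\{0\}$. Let $P_{h,s}$ be the convex hull of the grid points $u\in\delta\mathbb Z^{m+1}\cap[-H,0]^{m+1}$ such that
$$B_{h,s}(g,w)\le u+\delta\mathbf 1\quad\text{for some }g\text{ and some }w_{a,s'}\in P_{h+1,s'}.\tag{2}$$

**Lemma 6.2.** *The polytopes $P_{h,s}$ are nonempty and computable in time polynomial in the input size and $1/\delta$. Every $u\in P_{h,s}$ satisfies (2). If $u_s^\star$ is a vertex of $P_{1,s}$ that minimizes coordinate $0$, then $-\sum_s\beta(s)u^\star_{s,0}\ge\mathrm{OPT}$.*

**Lemma 6.3.** *There is a constant $\omega=\omega(m)\geq1$ for which the following holds. In time polynomial in the input size and $1/\delta$, one can compute finite sets $N_{h,s}\subseteq X_{h,s}\subseteq P_{h,s}$ with $u^\star_s\in N_{1,s}$ and*
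$$\sum_{h,s}|N_{h,s}|=\tilde O\big(|\mathcal S|H(H/\delta)^{m/2}\big),$$
*together with a* split *$(g,w)$ of each $u\in X_{h,s}$ for $h\le H$. The split satisfies $B_{h,s}(g,w)\le u+\omega\delta\mathbf 1$ and $w_{a,s'}\in X_{h+1,s'}$. Moreover, $w_{a,s'}\in N_{h+1,s'}$ for all pairs $(a,s')$ but at most one.*

Set $\delta:=1/\lceil\omega H/\epsilon\rceil$. The memory states are the *anchors*, namely the triples $q=(h_0,s,u)$ with $h_0\in[H]$ and $u\in N_{h_0,s}$. Algorithm 2 precomputes the path, or *thread*, of each anchor.

> **Algorithm 2** Thread of the Anchor $q=(h_0,s,u)$
> 1. Set $(s^q_{h_0},u^q_{h_0})\leftarrow(s,u)$.
> 2. For $h=h_0,\dots,H$:
>    - Let $(g^q_h,w^q_h)$ be the split of $u^q_h\in X_{h,s^q_h}$.
>    - If some $(a,s')$ has $w^q_{h,a,s'}\notin N_{h+1,s'}$, set $(s^q_{h+1},u^q_{h+1})\leftarrow(s',w^q_{h,a,s'})$. Otherwise stop.

> **Algorithm 3** Controller With Deterministic Updates
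> 1. Observe $s_1$ and set $q\leftarrow(1,s_1,u^\star_{s_1})$.
> 2. For $h=1,\dots,H$:
>    - Play $a\sim g^q_h$ and observe $s'$.
>    - If $h<H$ and $w^q_{h,a,s'}\in N_{h+1,s'}$, set $q\leftarrow(h+1,s',w^q_{h,a,s'})$. Otherwise keep $q$.

### 6.3 Theoretical Guarantees

The controller keeps the promise written on its current thread, up to the accumulated error.

**Lemma 6.4.** *Let $\pi$ be the policy of Algorithm 3, and let $q$ be its memory state after any trajectory $\tau=(s_1,a_1,\dots,s_h)$. Then the thread of $q$ is defined at step $h$, it has $s^q_h=s_h$, and*
$$L^\pi_h(\tau)\le u^q_h+(H-h+1)\,\omega\delta\mathbf 1.$$

**Theorem 6.5.** *Algorithm 3 is an $\epsilon$-good controller with deterministic updates and $\tilde O(|\mathcal S|H(H^2/\epsilon)^{m/2})$ memory states. For constant $m$, it can be built in time polynomial in the input size and $1/\epsilon$.*

## References

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58, 1990.

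E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. In *SODA*, 2012.

M. Bernasconi, M. Castiglioni, and A. Marchesi. Constrained MDPs with trajectory constraints. In *NeurIPS*, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

K. Chatterjee, Z. Křetínská, and J. Křetínský. Unifying two views on multiple mean-payoff objectives in Markov decision processes. *Logical Methods in Computer Science*, 13, 2017.

T. Chen, M. Kwiatkowska, A. Simaitis, and C. Wiltsche. Synthesis for multi-objective stochastic games: An application to autonomous urban driving. In *QEST*, 2013.

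V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

A. Marcet and R. Marimon. Recursive contracts. *Econometrica*, 87, 2019.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. In *ICML*, 1999.

C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8, 1957.

R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

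H. Zhang, Y. Cheng, and V. Conitzer. Efficient algorithms for planning with participation constraints. In *EC*, 2022. arXiv:2205.07767.

## A Proofs Omitted From Section 4

### A.1 Enforcing Conditional Equations

A *ladder* has rungs $1,\dots,n$, divided into consecutive blocks. Each block has an independent uniform sign. Let $\sigma_t\in\{\pm1\}$ be the sign of the block that contains rung $t$, and let $\mathcal F_t$ be generated by $\sigma_1,\dots,\sigma_t$. A *plan* $y$ consists of $\mathcal F_t$-measurable variables $y_t\in[-1,1]$. For given weights $\lambda_t\in[0,1]$, its payoff is
$$\Phi(y):=\sum_t\lambda_t\,\mathbb E[\sigma_ty_t].$$

The ladder also has *equations*. An equation $e$ has a starting rung $t_e$, a coordinate $i_e\in[m]$, and an expression
$$\Gamma_e=\sum_{t\ge t_e}\gamma_{e,t}(\sigma_t,y_t).$$
Each term is affine in $y_t$ and at most $4$ in absolute value. The coordinate may depend on $\sigma_{t_e}$, provided that all terms of $e$ lie in the block of $t_e$. The *defect* of $e$ and the total defect are
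$$\Delta_e:=\mathbb E[\Gamma_e\mid\mathcal F_{t_e}],\qquad D(y):=\sum_e\mathbb E|\Delta_e|.$$

The ladder is *admissible* if two conditions hold for every realization of the signs:

- Equations with the same coordinate start at distinct rungs.
- The terms of an equation vanish identically from the rung at which the next equation with its coordinate starts.

In particular, there are at most $mn$ equations, and each rung has at most one nonzero term per coordinate.

**Lemma A.1.** *Take an admissible ladder that has a plan $y^\star$ with $D(y^\star)=0$. The CMDP constructed below has five states, two actions, horizon $n+1$, and a safe policy. The plan $y$ of any $\epsilon$-good policy satisfies*
$$\Phi(y^\star)-\Phi(y)+3D(y)=O(n^3\epsilon).$$

*Proof.* **Construction.** There is a *ladder state* and an *exit state* for each sign, and there is a sink. The process starts in a uniformly random ladder state. Being in ladder state $\sigma$ at step $t\le n$ represents rung $t$ with $\sigma_t=\sigma$.

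A ladder state has one action. With probability $1/(n-t+1)$, it leads to the exit state with the same sign. Otherwise it leads to the next rung, with a fresh sign if a new block begins. In an exit state, the policy picks an action $a\in\{\pm1\}$ and moves to the sink. Exit states at step $1$ and ladder states at step $n+1$ behave like the sink.

The exit rung is thus uniform on $[n]$ and independent of the signs. The *plan of a policy* sets $y_t$ to the mean action at the exit of rung $t$, given the signs.

At the exit of rung $t$, define raw costs and a raw reward by
$$\tilde c_i:=\sum_{e:\,i_e=i}\gamma_{e,t}(\sigma,a),\qquad\tilde r:=\lambda_t\sigma a+6\sum_et_e\,\gamma_{e,t}(\sigma,a).$$
Both are functions of $(t,\sigma,a)$, with $|\tilde c_i|\le4$ and $|\tilde r|\le M:=25mn$. The reward at the exit is $(1+\tilde r/M)/2$. Elsewhere, rewards and raw costs are zero.

We switch constraints on and off by potential shaping [Ng et al., 1999]. Let $b_{h,i}(s):=0$ if $s$ is a ladder state at which an equation with coordinate $i$ starts at rung $h$. Let $b_{h,i}(s):=4$ otherwise, and let $b_{H+1,i}:=0$. The costs are
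$$c_{h,i}(s,a):=\tfrac18\Big(\tilde c_i-b_{h,i}(s)+\sum_{s'}p_h(s'|s,a)\,b_{h+1,i}(s')\Big)\in[-1,1].$$
By telescoping, the remaining cost is $(\tilde C-b_{h,i}(s))/8$, where $\tilde C\in[-4,4]$ is the remaining raw cost. So a constraint can fail only where an equation starts.

**Values.** Let $G_e$ be the sum of $\Gamma_{e'}$ over all $e'$ with $i_{e'}=i_e$ and $t_{e'}\ge t_e$. Let $R_e:=\mathbb E[G_e\mid\mathcal F_{t_e}]$. By admissibility, the remaining cost in coordinate $i_e$ at rung $t_e$ is $R_e/(8(n-t_e+1))$.

Let $e^-$ be the previous equation with the same coordinate as $e$. Put $\kappa_e:=t_e-t_{e^-}$, or $\kappa_e:=t_e$ if there is none. Both $e^-$ and $\kappa_e\in[1,n]$ are $\mathcal F_{t_e}$-measurable. Summation by parts gives $\sum_et_e\Gamma_e=\sum_e\kappa_eG_e$. Hence
$$V^\pi=\frac12+\frac1{2Mn}\Big(\Phi(y)+6\sum_e\mathbb E[\kappa_eR_e]\Big).\tag{3}$$
The tower rule also gives
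$$R_e=\sum_{e':\,t_{e'}\ge t_e}\mathbb E\big[\mathbb 1[i_{e'}=i_e]\,\Delta_{e'}\mid\mathcal F_{t_e}\big],\qquad\Delta_e=R_e-\sum_{e'}\mathbb E\big[\mathbb 1[e'^-=e]\,R_{e'}\mid\mathcal F_{t_e}\big].$$
The second identity implies $D(y)\le2\sum_e\mathbb E|R_e|$.

**A safe policy.** By the first identity, the policy with plan $y^\star$ has $R_e=0$ for all $e$. After an impossible transition into a ladder state, let it continue as it would after some fixed possible trajectory with the same length and last state. This policy is safe, so $\mathrm{OPT}\ge\frac12+\Phi(y^\star)/(2Mn)$.

**Good policies.** An $\epsilon$-safe policy has $R_e\le8n\epsilon$. Considering the two signs of $R_e$, we get
$$\kappa_eR_e\le-|R_e|+8n(n+1)\epsilon.$$
Summing over at most $mn$ equations yields $6\sum_e\mathbb E[\kappa_eR_e]\le-3D(y)+O(n^3\epsilon)$. The claim now follows from (3) and $V^\pi\ge\mathrm{OPT}-\epsilon$. ∎

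### A.2 Prices

Let $J:=\lceil\log_2(1/\epsilon)\rceil$ and $0\le k\le m-1$. For each $i\in[k]$ we create a *chain* of $2J$ rungs, each forming its own block. The chain has variables $y_{i,l}$ and signs $\xi_{i,l}$ for $l\in[2J]$. Its rungs $l$ and $J+l$ have weight $2^{-l}$, for $l\in[J]$. Put
$$X_i:=\sum_{l=1}^J2^{-l}\xi_{i,l},\qquad Z_i:=\sum_{l=1}^J2^{-l}\xi_{i,J+l}.$$

The ladder lists the first halves of chains $1,\dots,k$, then a *middle part*, and then the second halves of chains $1,\dots,k$. The middle part may be empty. Otherwise it is an admissible ladder with $O(J)$ rungs and zero weights, which uses only coordinates above $k$ and has a plan with no defect.

For $l<2J$, chain $i$ has the equation $y_{i,l+1}-y_{i,l}$, starting at the rung of $y_{i,l}$. Its coordinate is $i$ if $l\equiv J\pmod2$, and $m$ otherwise. The chain equations with coordinate $i$ occupy disjoint intervals of rungs. Those with coordinate $m$ occupy disjoint pairs of adjacent rungs outside the middle part. So the ladder is admissible, and $n=O(J)$.

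Fix a rung $t^\star$ such that $X$ is $\mathcal F_{t^\star}$-measurable and all second halves come after $t^\star$. Run a controller along the ladder, conditioned on not exiting. Let $W$ be the pair formed by its memory state and the sign at rung $t^\star$. Then $W$ takes at most $2|Q|$ values. Put $\bar X:=\mathbb E[X\mid W]$.

**Lemma A.2.** *There is $\theta=O(J^3\epsilon)$ with $\theta\ge2^{-J}$ such that every $\epsilon$-good controller satisfies $\mathbb E\|X-\bar X\|_2^2+D(y)\le\theta$.*

*Proof.* Let $\Delta_{i,l}$ be the defect of equation $l$ of chain $i$. For $l'\ge l$,
$$\mathbb E[\xi_{i,l}(y_{i,l'+1}-y_{i,l'})]=\mathbb E[\xi_{i,l}\Delta_{i,l'}].$$
The weights in a chain sum to less than $2$. So every plan satisfies
$$\Big|\Phi(y)-\sum_i\mathbb E[(X_i+Z_i)\,y_{i,2J}]\Big|\le2D(y).$$

Let $y^\star_{i,l}$ be the conditional expectation of $\operatorname{sign}(X_i+Z_i)$ at its rung, and use the defect-free plan in the middle part. Then $D(y^\star)=0$ and $\Phi(y^\star)=\sum_i\mathbb E|X_i+Z_i|$. Lemma A.1 gives
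$$\sum_i\Big(\mathbb E|X_i+Z_i|-\mathbb E[(X_i+Z_i)\,y_{i,2J}]\Big)+D(y)=O(J^3\epsilon).\tag{4}$$

Given $W$ and all the signs, the mean action at the last exit of chain $i$ is a function $\psi_i\in[-1,1]$ of $W$ and the signs drawn after $t^\star$. Those signs determine $Z_i$ and are independent of $(X,W)$. Therefore
$$\mathbb E[(X_i+Z_i)\,y_{i,2J}]=\mathbb E[(X_i+Z_i)\psi_i]=\mathbb E[(\bar X_i+Z_i)\psi_i]\le\mathbb E|\bar X_i+Z_i|.$$

Adding an independent uniform variable on $[-2^{-J},2^{-J}]$ to $Z_i$ makes it uniform on $[-1,1]$. Hence, for $|x|\le1$, the value $\mathbb E|x+Z_i|$ is within $2^{-J}$ of $(1+x^2)/2$. Summand $i$ in (4) is thus at least
$$\tfrac12\mathbb E[X_i^2-\bar X_i^2]-2^{1-J}=\tfrac12\mathbb E(X_i-\bar X_i)^2-2^{1-J}.$$
Since $2^{-J}\le\epsilon$, the lemma follows. ∎

Each $X_i$ is uniform on $2^J$ points with spacing $2^{1-J}$. So, for every $x$ and every $d\ge2^{-J}$,
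$$\Pr(|X_i-x|\le d)\le2d.\tag{5}$$

***Proof of Theorem 4.1.*** Take $k=m-1$, an empty middle part, and $t^\star=kJ$. By Lemma A.2 and Markov's inequality, $\|X-\bar X\|_\infty\le2\sqrt\theta$ with probability at least $3/4$. The vector $\bar X$ takes at most $2|Q|$ values, and the $X_i$ are independent. A union bound and (5) give
$$3/4\le2|Q|\,(4\sqrt\theta)^{m-1},$$
which is the claimed bound. ∎

### A.3 Debts

***Proof of Theorem 4.2.*** **Construction.** Take $k=m-4$, and name the last four coordinates $\mathrm I$, $\mathrm{II}$, $+$, and $-$. The middle part has blocks $j=0,\dots,2J$ with signs $\zeta_j$. Each block has five rungs. For $j\ge1$, the variables on the first four rungs are $u_j,u'_j,v_j,v'_j$, in this order. All other variables of the middle part are unused, and $u'_0,v'_0$ denote the constant $0$.

Let $(\alpha_j,\alpha'_j):=(2^{-j},0)$ for $1\le j\le J$, and $(\alpha_j,\alpha'_j):=(0,2^{J-j})$ for $j>J$. For each $j\ge1$ we add the following equations. Row 2 stands for two equations, one for each sign.

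| | Expression | Starting rung | Coordinate |
|---|---|---|---|
| 1 | $u_j-u'_{j-1}$ | rung 2 of block $j-1$ | $\mathrm I$ |
| 2 | $2\cdot\mathbb 1[\zeta_j=\pm1]\,(v_j\mp\alpha'_j)-v'_{j-1}$ | rung 4 of block $j-1$ | $\pm$ |
| 3 | $\zeta_ju_j-\alpha_j$ | rung 5 of block $j-1$ | $\mathrm{II}$ |
| 4 | $u'_j-u_j$ | rung 1 of block $j$ | $-\zeta_j$ |
| 5 | $v'_j-v_j$ | rung 3 of block $j$ | $\mathrm{II}$ |

The constants $\alpha_j$ and $\alpha'_j$ belong to the terms at the rungs of $u_j$ and $v_j$, respectively.

**Admissibility.** We check each coordinate.

- Coordinate $\mathrm I$ is occupied from rung 2 of each block to rung 1 of the next.
- Coordinate $\mathrm{II}$ is occupied from rung 5 of each block to rung 1 of the next, and then on rungs 3 and 4.
- Coordinate $\zeta_j$ is occupied from rung 4 of block $j-1$ to rung 3 of block $j$.
- In coordinate $-\zeta_j$, the indicator in row 2 vanishes. This frees the coordinate for row 4 on rungs 1 and 2 of block $j$.

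The plan $u_j=u'_j=\sum_{l=1}^j\alpha_l\zeta_l$ and $v_j=v'_j=\sum_{l=1}^j\alpha'_l\zeta_l$ has no defect.

**The debts are forced.** Write $\Delta^1_j,\Delta^{2,\pm}_j,\dots,\Delta^5_j$ for the defects of an arbitrary plan. Given the earlier signs, $u_j$ and $v_j$ depend only on $\zeta_j$. Solving for their two values gives
$$u_j=u'_{j-1}+\alpha_j\zeta_j+\Delta^1_j+\zeta_j\Delta^3_j,\qquad u'_j=u_j+\Delta^4_j,$$
$$v_j=v'_{j-1}+\alpha'_j\zeta_j+\Delta^{2,\zeta_j}_j,\qquad v'_j=v_j+\Delta^5_j.$$
With $T:=\sum_j\alpha_j\zeta_j$ and $T':=\sum_j\alpha'_j\zeta_j$, telescoping yields
$$\mathbb E\big[\,|u_{2J}-T|+|v_{2J}-T'|\,\big]\le D(y).$$

**Counting.** Let $t^\star$ be the first rung of block $2J$. The updates are deterministic, ladder states have one action, and the sign is constant within a block. So $W$ is a function of the signs, and $u_{2J}$ and $v_{2J}$ are functions of $W$.

By Lemma A.2 and Markov's inequality, with probability at least $1/2$ we have both
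$$\|X-\bar X\|_\infty\le2\sqrt\theta\qquad\text{and}\qquad|u_{2J}-T|+|v_{2J}-T'|\le4\theta.$$
The variables $X_1,\dots,X_k,T,T'$ are independent, and each satisfies (5). A union bound over the values of $W$ gives
$$1/2\le2|Q|\,(4\sqrt\theta)^{m-4}(8\theta)^2.$$
Hence $|Q|=\Omega(\theta^{-m/2})$. ∎

**Remark.** If all states must have the same actions, let the missing action lead to the sink with reward $0$ and all raw costs equal to $4$. A controller with deterministic updates can drop this action without increasing any loss, so Theorem 4.2 still holds.

## B Proofs Omitted From Section 5

We use the following result of Bronshteyn and Ivanov [1975].

**Fact B.1.** *Let $d$ be fixed and $0<\eta\le R$. Every nonempty compact convex set $A\subseteq[-R,R]^d$ contains $O((R/\eta)^{(d-1)/2})$ points whose convex hull is within $\eta$ of every point of $A$.*

***Proof of Lemma 5.1.*** For $i\in[m]$, the section $K_{h,s}\cap\{u_i=0\}$ lies in a copy of $[-H,H]^m$. Apply Fact B.1 to each nonempty section, with $d=m$ and $\eta=\epsilon/H$. This selects $O((H^2/\epsilon)^{(m-1)/2})$ points per section.

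By Carathéodory's theorem, each selected point is a convex combination of at most $m+2$ vertices of $U_{h,s}$. The directions uniquely minimized at a given vertex form a nonempty open set, so one of them is generic. Let $Q$ consist of $\nu^0$ and one such direction for each of these vertices. It has the stated size.

Now fix $h$, $s$, and $\nu\in Q$. Suppose first that all cost coordinates of $k_{h,s}(\nu)$ are negative. Then this point is a local minimizer of $\nu$ on $U_{h,s}$, and so a global one. Hence $k_{h,s}(\nu)=u_{h,s}(\nu)$, and the point mass at $\nu$ works.

Otherwise, $k_{h,s}(\nu)$ lies in one of the sections. It is then within $\epsilon/H$ of a convex combination of selected points. That combination is in turn a convex combination of vertices $u_{h,s}(\nu')$ with $\nu'\in Q$. ∎

***Proof of Theorem 5.2.*** Let $\Lambda_h(s,\nu)$ be the expected loss of Algorithm 1 from step $h$, state $s$, and memory $\nu$. Writing $a'$ for $a_{h,s}(\nu')$, we have
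$$\Lambda_h(s,\nu)=\sum_{\nu'}\rho_{h,s,\nu}(\nu')\Big[\ell_h(s,a')+\sum_{s'}p_h(s'|s,a')\,\Lambda_{h+1}(s',\nu')\Big].$$
Backward induction with (1) and Lemma 5.1 gives
$$\|\Lambda_h(s,\nu)-k_{h,s}(\nu)\|_\infty\le(H-h+1)\,\epsilon/H.$$

So every cost coordinate of every $\Lambda_h(s,\nu)$ is at most $\epsilon$. The same holds for $L^\pi_h(\tau)$, which is an average of such vectors. Finally, $K_{1,s}$ contains the loss of every safe policy, so
$$V^\pi\ge\sum_s\beta(s)\max_{u\in K_{1,s}}(-u_0)-\epsilon\ge\mathrm{OPT}-\epsilon.\qquad∎$$

## C Proofs Omitted From Section 6

### C.1 The Exchange Lemma

In this subsection, $|E|$ is the volume of $E$, $E^\circ$ is its polar, and $\mathbb B$ is the Euclidean unit ball of $\mathbb R^m$. For a convex function $F:\mathbb R^m\to\mathbb R$ and $t>0$, let
$$\partial_tF(x):=\{\mu:\ F(y)\ge F(x)+\mu\cdot(y-x)-t\ \text{ for all }y\}.$$
This set is compact and convex. We use four standard facts.

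- **(F1)** $\max_{\mu\in\partial_tF(x)}\mu\cdot v=\inf_{r>0}\,(F(x+rv)-F(x)+t)/r$ [Hiriart-Urruty and Lemaréchal, 1993, Chapter XI].
- **(F2)** Every origin-symmetric convex body $K\subset\mathbb R^m$ satisfies $\mathcal E\subseteq K\subseteq\sqrt m\,\mathcal E$ for some centered ellipsoid $\mathcal E$ [John, 1948]. In particular, $|K|\,|K^\circ|=\Theta(1)$.
- **(F3)** Every convex body $E\subset\mathbb R^m$ satisfies $|E-E|\le4^m|E|$ [Rogers and Shephard, 1957].
- **(F4)** For every probability measure on $\mathbb R^m$ and $t\in(0,1/2]$, some set of $O(t^{-1}\log(1/t))$ points meets all ellipsoids of measure at least $t$. This is the ε-net theorem [Haussler and Welzl, 1987, Blumer et al., 1989], which applies because ellipsoids have bounded VC dimension.

**Lemma C.1.** *Let $f:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz, and let $F:=f+\frac12\|\cdot\|_2^2$. For $t\in(0,1]$,*
$$\int_{[-3,3]^m}|\partial_tF(y)|^2\,dy=O(t^m).$$

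*Proof.* Testing the definition at unit distance from $y$ shows that $\partial_tF(y)\subseteq y+3\mathbb B$. Write two elements of $\partial_tF(y)$ as $\mu\pm\zeta$. The integral then equals $2^m\int|\Sigma_\mu|\,d\mu$, where
$$\Sigma_\mu:=\{(y,\zeta):\ y\in[-3,3]^m,\ \ \mu+\zeta\in\partial_tF(y),\ \ \mu-\zeta\in\partial_tF(y)\}.$$
This compact set is empty unless $\mu\in[-6,6]^m$. So it suffices to show that $|\Sigma_\mu|=O(t^m)$.

Let $Y$ and $Z$ be the two projections of $\Sigma_\mu$. Take $(y,\zeta)\in\Sigma_\mu$ and $y'\in Y$. By convexity, $\mu\in\partial_tF(y')$. Hence
$$F(y')\ge F(y)+(\mu\pm\zeta)\cdot(y'-y)-t,\qquad F(y)\ge F(y')+\mu\cdot(y-y')-t.$$
Adding these gives $|\zeta\cdot(y'-y)|\le2t$. Thus $|\zeta\cdot(y'-y'')|\le4t$ for all $\zeta\in Z$ and $y',y''\in Y$.

With $K:=\operatorname{co}(Y-Y)$, this says that $Z\subseteq4tK^\circ$. If $|K|=0$, then $|\Sigma_\mu|=0$. Otherwise, (F2) gives
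$$|\Sigma_\mu|\le|Y|\,|Z|\le(4t)^m\,|K|\,|K^\circ|=O(t^m).\qquad∎$$

***Proof of Lemma 6.1.*** **Step 1: the net.** For $x\in\mathbb R^m$, let
$$f_A(x):=\min_{z\in A}\ \max\{z_0,\ z_1-x_1,\dots,z_m-x_m\}.$$
This function is convex and $1$-Lipschitz. Fix a minimizer $z_A(x)\in A$ for each $x$. It satisfies
$$z_A(x)\le(0,x)+f_A(x)\mathbf 1.\tag{6}$$

Let $F_A:=f_A+\frac12\|\cdot\|_2^2$. Let $\rho_A$ be the measure on $[-3,3]^m$ with density $\eta^{-m}|\partial_{2\eta}F_A(y)|^2$. Its total mass is $O(1)$ by Lemma C.1.

Let $c_0>0$ be a constant depending only on $m$, which is fixed in Step 4. By (F4), some set $Y(A)$ of $O(\eta^{-m/2}\log(1/\eta))$ points meets every ellipsoid of $\rho_A$-measure at least $c_0\eta^{m/2}$. Put
$$N_0(A):=\{z_A(y):y\in Y(A)\}.$$
Steps 2–4 prove (ii) for $N_0$ when $p,p'\in[1/2,1]$.

**Step 2: a common slope.** Among the pairs in $A\times A'$ whose weighted sum is at most $pu+p'u'$, choose one that minimizes the total of the coordinates of that sum. We may replace $(u,u')$ by this pair.

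Now no point of $pA+p'A'$ lies strictly below $pu+p'u'$. By separation, there is $\nu\ge0$ with $\sum_{i=0}^m\nu_i=1$ such that $u$ minimizes $\nu$ on $A$ and $u'$ minimizes $\nu$ on $A'$.

Put $\lambda:=-(\nu_1,\dots,\nu_m)$ and $x:=(u_i-u_0)_{i\in[m]}\in[-2,2]^m$. A maximum is at least its $\nu$-average, so for every $y$,
$$f_A(y)\ge\nu\cdot u+\lambda\cdot y=u_0+\lambda\cdot(y-x).$$
Taking $z=u$ shows that $f_A(x)\le u_0$. Hence $\lambda$ is a subgradient of $f_A$ at $x$, and
$$u=(0,x)+f_A(x)\mathbf 1.\tag{7}$$
The same holds for $A'$, $u'$, and the corresponding point $x'$, with the same $\lambda$.

**Step 3: cheap moves.** Define
$$E:=\partial_\eta F_A(x),\quad E':=\partial_\eta F_{A'}(x'),\quad D:=E-E,\quad D':=E'-E',\quad I:=\tfrac\eta4\,(D+D')^\circ.$$
The vector $\mu_0:=\lambda+x$ is a subgradient of $F_A$ at $x$. Strong convexity gives $E\supseteq\mu_0+\sqrt{2\eta}\,\mathbb B$, and likewise for $E'$. So $D$ and $D'$ contain $\sqrt\eta\,\mathbb B$, and $I\subseteq\mathbb B$.

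We claim that every $v\in2I$ satisfies
$$f_A(x+v)\le f_A(x)+\lambda\cdot v+\eta/2\qquad\text{and}\qquad E\subseteq\partial_{2\eta}F_A(x+v),\tag{8}$$
and likewise for $A'$.

By the definition of $I$, we have $|(\mu-\mu_0)\cdot v|\le\eta/2$ for all $\mu\in E$. Let $\psi(r):=F_A(x+rv)-F_A(x)-r\mu_0\cdot v$. This function is convex and nonnegative, and $\psi(0)=0$. Using (F1), and treating $r\le1$ and $r\ge1$ separately, we get
$$\frac\eta2\ \ge\ \inf_{r>0}\frac{\psi(r)+\eta}r\ \ge\ \min\{\eta,\psi(1)\}.$$
Thus $\psi(1)\le\eta/2$, which implies the first part of (8).

It also gives $F_A(x+v)-F_A(x)-\mu\cdot v\le\eta$ for every $\mu\in E$. Combined with the inequality that defines $\mu\in E$, this yields the second part.

**Step 4: some cheap move reaches the net.** By symmetry, assume that $|E|\ge|E'|$. Take a maximal $\sqrt\eta$-separated subset of $D'$. The open balls of radius $\sqrt\eta/2$ around its points are disjoint and lie in $\frac32D'$. So it has $O(|D'|\eta^{-m/2})$ points.

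The translates of $D$ by these points cover $D'$, so the translates of $2D$ cover $D+D'$. With (F3),
$$|D+D'|=O\big(|D|\,|D'|\,\eta^{-m/2}\big)=O\big(|E|^2\eta^{-m/2}\big).$$
By (F2), the set $I$ therefore contains a centered ellipsoid $\mathcal E$ of volume $\Omega(\eta^{3m/2}/|E|^2)$.

The ellipsoid $x+\mathcal E$ lies in $[-3,3]^m$. By (8), the density of $\rho_A$ on it is at least $\eta^{-m}|E|^2$. Hence $\rho_A(x+\mathcal E)\ge c_0\eta^{m/2}$ for a constant $c_0$ that depends only on $m$. So $x+v\in Y(A)$ for some $v\in I$.

Let $v':=-(p/p')v$, which lies in $2I$. Set $z:=z_A(x+v)\in N_0(A)$ and $z':=z_{A'}(x'+v')$. By (6), (7), and (8),
$$z\le u+(0,v)+(\lambda\cdot v+\eta/2)\mathbf 1,\qquad z'\le u'+(0,v')+(\lambda\cdot v'+\eta/2)\mathbf 1.$$
Since $pv+p'v'=0$, we obtain $pz+p'z'\le pu+p'u'+\eta\mathbf 1$.

**Step 5: arbitrary weights.** Let $N(A)$ be the union of the sets $2^jN_0(2^{-j}A)$ over the integers $0\le j\le\log_2(2/\eta)$, together with the points given by Fact B.1 for $d=m+1$. This gives the size bound and (i).

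If $p\le\eta/2$, take any $z\in N(A)$ and $z'=u'$. The case $p'\le\eta/2$ is symmetric. Otherwise, write $p=\alpha2^{-j}$ and $p'=\alpha'2^{-j'}$ with $\alpha,\alpha'\in(1/2,1]$. Then apply Steps 2–4 to the sets $2^{-j}A$ and $2^{-j'}A'$, with weights $\alpha$ and $\alpha'$. ∎

### C.2 The Controller

***Proof of Lemma 6.2.*** Let $\pi$ be safe, and let $\lfloor\cdot\rfloor_\delta$ round each coordinate down to a multiple of $\delta$. We show by backward induction that $\lfloor L^\pi_h(\tau)\rfloor_\delta\in P_{h,s_h}$. Take $g=\pi(\tau)$ and $w_{a,s'}=\lfloor L^\pi_{h+1}(\tau,a,s')\rfloor_\delta$. Then
$$B_{h,s_h}(g,w)\le L^\pi_h(\tau)\le\lfloor L^\pi_h(\tau)\rfloor_\delta+\delta\mathbf 1.$$
This proves nonemptiness and the bound on $\mathrm{OPT}$.

Write each $g_aw_{a,s'}$ as a nonnegative combination of the generators of $P_{h+1,s'}$, with coefficients that sum to $g_a$. Condition (2) then becomes a linear system in $u$, $g$, and these coefficients. So it is preserved under convex combinations. It can also be tested by linear programming at each of the $(H/\delta+1)^{m+1}$ grid points. ∎

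***Proof of Lemma 6.3.*** At step $H+1$, all sets equal $\{0\}$. Fix any other step, drop its index, and let $\eta:=\delta/H$. For each cell of the $\delta$-grid that meets $P_s$, put a rational point of the intersection into $X_s$. Every point of $P_s$ is then within $\delta$ of $X_s$.

**Choosing the anchors.** We set up a set cover problem. Its candidates are the pairs $(s,z)$ with $z\in X_s$. It has two kinds of demands.

1. There is a demand $(s,\nu)$ for each $\nu\in\eta\mathbb Z^{m+1}\cap[-1,1]^{m+1}$. It is served by $(s,z)$ if $\nu\cdot z\le\min_{u\in P_s}\nu\cdot u+2(m+1)\delta$.
2. There is a demand $(s,u,p,s',u',p')$ for all $u\in X_s$, $u'\in X_{s'}$, and $p,p'\in\eta\mathbb Z\cap[0,1]$. It is served by $(s,z)$ if some $z'\in P_{s'}$ satisfies $pz+p'z'\le pu+p'u'+2\delta\mathbf 1$. It is served by $(s',z')$ under the symmetric condition.

This instance has polynomial size and can be built by linear programming. Apply Lemma 6.1 to each $P_s/H$, scale back, and move each net point by at most $\delta$ into $X_s$. The result serves all demands, so some cover has size $\tilde O(|\mathcal S|\eta^{-m/2})$.

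The greedy algorithm finds a cover that is larger by at most a logarithmic factor [Chvátal, 1979]. This cover defines the sets $N_s$. At step $1$, we also add $u^\star_s$ to $N_s$ and $X_s$.

Rounding a direction or a weight to the $\eta$-grid changes the quantities above by $O(\eta H)=O(\delta)$. Hence the first kind of demand shows, by separation, that every point of $P_s$ is within $O(\delta)$ of $\operatorname{co}N_s$. After rounding the points to $X_s$ and $X_{s'}$ as well, the second kind gives the exchange property (ii) for all points and weights, with error $O(\delta)$.

**Splitting a promise.** Given $u\in X_{h,s}$, find $(g,w)$ as in (2). The weights $\theta_{a,s'}:=g_a\,p_h(s'|s,a)$ sum to one. Keeping $g$ fixed, we modify $w$ in four stages.

1. Move each $w_{a,s'}$ by $O(\delta)$ into $\operatorname{co}N_{h+1,s'}$. This changes $\sum\theta_{a,s'}w_{a,s'}$ by $O(\delta)$.
2. Apply the Shapley–Folkman argument. The convex coefficients that preserve this weighted sum satisfy one equation per pair $(a,s')$ and $m+1$ further equations. In a basic feasible solution, all but at most $m+1$ pairs have a single nonzero coefficient, so that $w_{a,s'}\in N_{h+1,s'}$.
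3. While two exceptional pairs remain, apply the exchange property to them with their weights $\theta$. Each exchange removes an exception and costs $O(\delta)$. There are at most $m$ exchanges.
4. Move the last exceptional point, if there is one, by at most $\delta$ into $X_{h+1,s'}$.

The total error is at most $\omega\delta$ for a constant $\omega$ that depends only on $m$. Each stage solves polynomially many linear programs. ∎

***Proof of Lemma 6.4.*** The first two claims hold at step $1$. Suppose that they hold at step $h$, and append $(a,s')$ to the trajectory. If $w^q_{h,a,s'}\in N_{h+1,s'}$, the new memory state starts its own thread at step $h+1$ in state $s'$. Otherwise, $(a,s')$ is the unique exceptional pair, and the thread of $q$ continues to $s'$. In both cases the claims hold at step $h+1$, and the new promise is $w^q_{h,a,s'}$.

The inequality now follows by backward induction, starting from $L^\pi_{H+1}=0$ and $P_{H+1,s}=\{0\}$:
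$$L^\pi_h(\tau)\le B_{h,s_h}(g^q_h,w^q_h)+(H-h)\,\omega\delta\mathbf 1\le u^q_h+(H-h+1)\,\omega\delta\mathbf 1.\qquad∎$$

***Proof of Theorem 6.5.*** Every promise is non-positive, and $H\omega\delta\le\epsilon$. So Lemma 6.4 shows that $\pi$ is $\epsilon$-safe. At step $1$, together with Lemma 6.2, it gives
$$V^\pi\ge-\sum_s\beta(s)\,u^\star_{s,0}-\epsilon\ge\mathrm{OPT}-\epsilon.$$
Since $H/\delta=O(H^2/\epsilon)$, Lemma 6.3 bounds the number of anchors as claimed. Lemmas 6.2 and 6.3 also bound the running time, because each thread takes at most $H$ table lookups. ∎
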